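# RELIABLE PREDICTOR MODELS WITH ARBITRARILY MANY UNCERTAINTY GENERATORS: OPTIMAL SAMPLE SIZE FROM A VOLUME BARRIER

Claude

*Autonomous unpublished manuscript*

Abstract: We consider the identification of set-valued predictors whose uncertainty set is a Minkowski sum of arbitrarily many freely chosen elementary sets. Such families can have infinite VC-dimension. We prove that, if a relative loss $\eta$ in size is tolerated, the number of observations needed for a distribution-free certificate depends only on the number of parameters of the center and of *one* summand. For $n$ regressors, $O((n/\eta^2+\ln(1/\delta))/\epsilon)$ observations give, with confidence $1-\delta$, a model of reliability $1-\epsilon$ whose size is within a factor $1+\eta$ of the smallest consistent sphere, ellipsoid, or zonotope of any order. This number is optimal when $n$ is large and $n\ge\eta^{-2}$. Competing with all convex sets requires exponentially many observations. We also bound the number of prediction errors on data with arbitrary dependence.

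Keywords: Identification, Interval predictors, Zonoids, Sample complexity, Convex geometry.

## 1. INTRODUCTION

A set-valued predictor is judged by the size of the sets it returns, and by the probability that they contain the future output. Calafiore, Campi and El Ghaoui (2002) proposed to minimize the size under the constraint of consistency with the data, and to certify the probability without modelling the data generation mechanism (DGM). Their main example is

$$y(k)=\varphi^T(k)\theta(k)+e(k),\qquad \theta(k)\in\theta+\Delta\subset\mathbb R^n,\quad \|e(k)\|\le\gamma, \tag{1}$$

with $\Delta$ a sphere or an ellipsoid. They asked which model structure gives the smallest predictions for a given reliability and number of observations.

The available a priori bounds describe this choice as a trade-off. The spherical model has $n+2$ parameters, the ellipsoidal one about $n^2/2$, and a zonotope with $q$ free generators about $nq$. The prescribed number of observations grows accordingly. Must a finer description of the uncertainty really be paid for with more data?

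We show that it need not, for all sets built by Minkowski addition from a given elementary family. Recall that *zonoids* are the limits of zonotopes. They include spheres, ellipsoids, boxes in any orientation, and all their sums. For the model (1), our results are as follows.

i) From
$$N=O\!\left(\frac{n/\eta^2+\ln(1/\delta)}{\epsilon}\right) \tag{2}$$
i.i.d. observations one obtains, with confidence $1-\delta$, a model of reliability $1-\epsilon$. Its size is at most $1+\eta$ times that of the smallest consistent zonoidal model. The constant is absolute: it does not depend on the DGM, the number of outputs, or the convex size measure. No bound on the data or the parameters is needed.

ii) The order (2) is optimal for large $n\ge\eta^{-2}$. If zonoids are replaced by all symmetric polytopes, the sample size becomes exponential in $n$, even for $\eta=1$.

iii) Given prior bounds on the center and on the size, a variant of the procedure makes a bounded expected number of errors on any consistent data sequence. This covers systems with memory.

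The closest earlier work is scenario theory (Calafiore and Campi, 2005), (Campi and Garatti, 2008), applied to interval predictors in (Campi *et al.*, 2009). Its sample size is proportional to the number of decision variables, which is infinite here. The certificates of (Campi and Garatti, 2018) allow infinitely many variables, but depend on the number of support constraints found after the experiment. The zonotopic identification method of (Lützow *et al.*, 2026) fixes the generator directions beforehand and identifies their lengths. Norm-based bounds for convex combinations, as in (Schapire *et al.*, 1998) and (Bach, 2017), are also independent of the number of summands. They concern scalar functions, involve norm bounds on data and parameters, and lose at least logarithmic factors.

Our main tool is a barrier function on a cone of measures. Barriers were used for the related problem of sparsifying sums in (Batson *et al.*, 2012) and (Saunderson, 2025). The volume of a Minkowski difference, on which our barrier relies, is the key quantity in the zonotope sparsification theorem of (Reis and Rothvoss, 2026). Those works approximate a known sum, and do not address unseen data. Other borrowed ideas are credited where they occur. Our results concern the number of observations; we do not claim a polynomial-time algorithm.

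## 2. DATA-CONSISTENT SUPERPOSITION MODELS

The data are $D_N=\{\varphi(k),y(k)\}_{k=1,\dots,N}$, with outputs $y(k)\in\mathbb R^p$ and explanatory variables $\varphi(k)$ in a Euclidean space. A known $n\times p$ matrix $\Phi(\varphi)$ defines the nominal prediction $\Phi^T(\varphi)\theta$. We write $h_L(u)=\max_{x\in L}u^Tx$ for the support function of a set $L$.

To each *generator* $g\in\mathbb R^\nu$ we associate an elementary set $G(g,\varphi)\subset\mathbb R^p$, which is compact, convex and symmetric about the origin. Let $b(g,\varphi,u)$ be its support function. We assume that $\Phi$ and $b$ are Borel, and that

*for every $\varphi$ and every $u\ne0$, the function $g\mapsto b(g,\varphi,u)$ is a nonzero seminorm.*

**Definition 1.** A *shape* is a finite, even, nonnegative Borel measure $\sigma$ on the unit sphere of $\mathbb R^\nu$. Its output set $O(\sigma,\varphi)$ is the convex set with support function
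$$h(\sigma,\varphi,u)=\int b(g,\varphi,u)\,d\sigma(g).$$
A *model* $\mathcal M=(\theta,\sigma)$ is the map $\mathcal I(\varphi)=\Phi^T(\varphi)\theta+O(\sigma,\varphi)$. It is *consistent* with $(\varphi,y)$ if $y\in\mathcal I(\varphi)$. For an i.i.d. DGM, its *reliability* $R(\mathcal M)$ is the probability of consistency with a new observation.

Every finite sum $G(g_1,\varphi)+\dots+G(g_q,\varphi)$ is an output set: put mass $\|g_j\|/2$ at $\pm g_j/\|g_j\|$. Throughout the paper,
$$d\doteq n+\nu .$$

### 2.1 Common model structures

*Zonoidal ARX models.* Let $\Phi(\varphi)=\varphi$, $g=(v,a)\in\mathbb R^{n+1}$, and $b=|v^T\varphi u|+|a|\,\|u\|$. This gives exactly the models (1) with $\gamma\ge0$ and $\Delta$ a centered zonoid. Here $d=2n+1$.

For $p=1$ and $n\ge2$ this family has infinite VC-dimension. Indeed, take $y(k)=1$, and let the $\varphi(k)$ be pairwise non-parallel unit vectors in a plane. For any index set $T$, the polygon $\Delta=\mathrm{conv}\{\pm\varphi(k):k\in T\}$ is a zonotope. With $\theta=0$ and $\gamma=0$, it is consistent precisely with the observations in $T$.

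*Higher-dimensional summands.* Fix a symmetric convex body $B\subset\mathbb R^l$. Replace the segment $[-v,v]$ by $VB$, with $V$ an $n\times l$ matrix. Then $\nu=nl+1$, and $\Delta$ may be any sum of linear images of $B$, for instance of symmetric polytopes with $2l$ vertices.

*Multi-step models.* Let $y=\sum_j\varphi_j^T\theta(j)+e$ be a stacked output trajectory of a known linear system, whose disturbances $\theta(j)$ range freely in $\theta+\Delta$. Take $\Phi=\sum_j\varphi_j$ and $b=\sum_j|v^T\varphi_ju|+|a|\,\|u\|$. Again $d=2n+1$, for any horizon.

### 2.2 Optimal data-consistent models

A *size* is a convex, positively homogeneous, weakly continuous function $\mu(\sigma)$, positive for $\sigma\neq0$. It is chosen before seeing the data. For zonoidal models, examples are $\gamma$ plus the circumradius of $\Delta$, and
$$\mu=\gamma+\big(E\,h_\Delta(\xi)^q\big)^{1/q},\qquad q\ge1. \tag{3}$$
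Here $\xi$ is a reference regressor with finite $q$-th moment, not confined to a proper subspace. For $p=q=1$, (3) is the average half-amplitude of the prediction interval.

Fix the data. We say that $\sigma$ *covers* $r=(r_1,\dots,r_N)$ if $r_k\in O(\sigma,\varphi(k))$ for all $k$. Such pairs $(\sigma,r)$ form a closed convex cone, invariant under a change of sign of any $r_k$.

Let $|\sigma|$ denote total mass. By weak compactness, $\mu(\sigma)\ge c|\sigma|$ for some $c>0$. Likewise $|\sigma|\ge c\|r\|$ whenever $\sigma$ covers $r$, with $c$ depending on the data. Call $\sigma$ *full* if it is not concentrated on a proper subspace. The output sets of a full shape contain a neighborhood of the origin, so its multiples cover every $r$. Therefore
$$F(r)\doteq\min\{\mu(\sigma):\sigma\text{ covers }r\}$$
is attained, and is a norm which is even in each $r_k$.

**Definition 2.** Let $r_k(\theta)=y(k)-\Phi^T(\varphi(k))\theta$. The *optimal size* for the data $D$ is $\mu^*(D)=\min_\theta F(r(\theta))$.

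We write $D^i$ for $D$ without its $i$-th observation. Deleting this observation is the same as setting $r_i=0$. Note also that a convex function which is even in $r_i$ does not increase when $r_i$ is multiplied by a number in $[0,1]$.

## 3. A VOLUME BARRIER APPROACH TO MODEL RELIABILITY

We construct a nearly optimal model which changes little when a typical observation is deleted. The shape is stabilized by a barrier, and the center by randomization.

### 3.1 The barrier

With $L$ ranging over the origin-symmetric convex bodies of $\mathbb R^\nu$, define
$$\Psi(\sigma)\doteq\sup_L\Big\{\ln\mathrm{vol}\,L-\int h_L\,d\sigma\Big\}. \tag{4}$$
This is a form of the variational problem behind Minkowski's existence theorem. We refer to (Schneider, 2014) for the standard facts of convex geometry used below.

**Lemma 1.** The function $\Psi$ is lower semicontinuous, and is finite exactly on full shapes. It satisfies $\Psi(t\sigma)=\Psi(\sigma)-\nu\ln t$ and $\Psi(\sigma+\sigma')\le\Psi(\sigma)$. For every nonzero seminorm $b$ on $\mathbb R^\nu$,
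$$\sigma\mapsto\Psi(\sigma)+\ln\int b\,d\sigma\quad\text{is convex on full shapes.} \tag{5}$$
In particular, $\Psi$ is strictly convex there.

**Proof.** Semicontinuity, scaling and monotonicity are immediate from (4). If $\sigma$ is not full, stretching $L$ orthogonally to its support gives $\Psi=\infty$. If it is full, then $\int h_Ld\sigma\ge\max_{x\in L}\int|g^Tx|d\sigma$, which is at least a positive constant times the radius of $L$. The supremum is then finite, and is attained by the Blaschke selection theorem.

Fix a full $\sigma$ and a maximizer $L$. Write $b=h_A$, with $A$ compact, convex and symmetric. Put $L_t=L+tA$ for $t\ge0$, and $L_t=\{x:x+|t|A\subset L\}$ for $t<0$. Let $\beta>0$ be the right derivative of $\ln\mathrm{vol}(L+tA)$ at $0$. We claim that, for all real $t$,
$$\mathrm{vol}\,L_t\ge(1+t\beta)\,\mathrm{vol}\,L. \tag{6}$$

For $t\ge0$ this holds because $\mathrm{vol}(L+tA)$ is a polynomial with nonnegative coefficients.

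For $t<0$, suppose first that $L$ is a polytope with facets $L^j$ and outer unit normals $u_j$. Then $\beta\,\mathrm{vol}\,L=\sum_j h_A(u_j)\,\mathrm{area}(L^j)$. Choose $a_j\in A$ with $u_j^Ta_j=h_A(u_j)$. Given $x\in L\setminus L_t$, take the largest $s<|t|$ with $x+sA\subset L$. Then $x+sa_j\in L^j$ for some $j$. Hence $L\setminus L_t$ is covered by the prisms $L^j-[0,|t|]a_j$, whose volumes add up to $|t|\beta\,\mathrm{vol}\,L$. Approximation from inside by polytopes, and continuity of mixed volumes, give (6) in general.

For $t>-1/\beta$, the set $L_t$ is thus admissible in (4), and $h_{L_t}\le h_L+tb$. Let $\sigma'$ be full, and put $b'=\int b\,d\sigma'$. Use $L_t$ in (4), with $1+t\beta=\beta/b'$. This gives
$$\Psi(\sigma')+\ln b'\ \ge\ \ln\mathrm{vol}\,L-\int h_L\,d\sigma'+\ln\beta-1+b'/\beta .$$
The right side is affine in $\sigma'$. At $\sigma'=\sigma$ the inequality reads $\ln(b'/\beta)\ge b'/\beta-1$, so it is an equality. The function (5) therefore has a supporting affine function at every point, and is convex.

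Finally, two distinct even measures give different integrals to some $b(g)=|g^Tx|$ (Schneider, 2014, Section 3.5). Along the segment joining them, $\Psi$ is the sum of (5) and the strictly convex function $-\ln\int b\,d\sigma$. □

For $\tau>0$, define
$$J(r)\doteq\min\{\tau\mu(\sigma)+\Psi(\sigma):\sigma\text{ covers }r\},\qquad H_D(\theta)\doteq J(r(\theta)). \tag{7}$$
Taking a ball of radius $1/|\sigma|$ in (4) gives $\Psi(\sigma)\ge-C-\nu\ln|\sigma|$. The minimum is therefore attained, at a unique full shape. For $r=r(\theta)$ we call this shape $\sigma_D(\theta)$. By uniqueness, it depends measurably on $\theta$ and $D$, and does not depend on the order of the data.

The function $J$ is finite, convex, and even in each $r_k$. With constants depending on the data and on $\tau$,
$$c\|r\|-C\le J(r)\le C(1+\|r\|),\qquad \mu(\sigma_D(\theta))\le C(1+\|\theta\|). \tag{8}$$

Let $V(D)$ be the span of the columns of all the matrices $\Phi(\varphi(k))$. Let $\Theta$ be either $V(D)$ or a convex body in $\mathbb R^n$. By (8) we may define
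$$Z_D=\int_\Theta e^{-H_D(\theta)}d\theta,\qquad \pi_D(d\theta)=Z_D^{-1}e^{-H_D(\theta)}d\theta\quad\text{on }\Theta .$$
Expectation under $\pi_D$ is written $E_D$. The next lemma combines the usual estimate for barrier methods with the estimate for Gibbs distributions of (Kalai and Vempala, 2006).

**Lemma 2.** If $(\theta^*,\sigma^*)$ is consistent with $D$ and $\theta^*\in\Theta$, then
$$E_D\,\mu(\sigma_D(\theta))\le\mu(\sigma^*)+d/\tau .$$

**Proof.** Put $X(\theta)=\mu(\sigma_D(\theta))-\mu(\sigma^*)$ and let $0<t<1$. The shape $(1-t)\sigma_D(\theta)+t\sigma^*$ covers the residuals of $(1-t)\theta+t\theta^*$. By Lemma 1,
$$H_D((1-t)\theta+t\theta^*)\le H_D(\theta)-t\tau X(\theta)-\nu\ln(1-t).$$
Exponentiate and integrate over $\Theta$. A change of variables yields $E_De^{t\tau X}\le(1-t)^{-d}$. Apply Jensen's inequality and let $t\to0$. □

### 3.2 The effect of deleting one observation

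Let $w_i(\theta)\ge0$ be the left derivative at $s=1$ of $s\mapsto J(r_1,\dots,sr_i,\dots,r_N)$, where $r=r(\theta)$. Then
$$\sum_i w_i(\theta)\le\tau\mu(\sigma_D(\theta)). \tag{9}$$
To see this, let $\tilde w$ be a subgradient of $(s_1,\dots,s_N)\mapsto J(s_1r_1,\dots,s_Nr_N)$ at $(1,\dots,1)$. Then $w_i\le\tilde w_i$. For $t>1$ the shape $t\sigma_D(\theta)$ covers $tr$, so
$$(t-1)\sum_i\tilde w_i\le J(tr)-J(r)\le(t-1)\tau\mu(\sigma_D(\theta)).$$

The $w_i$ play the part of Lagrange multipliers. As in leave-one-out bounds for support vector machines (Vapnik and Chapelle, 2000), we show that an error requires a large multiplier.

**Lemma 3.** Let $\rho>0$. If $r_i(\theta)\notin(1+\rho)\,O(\sigma_{D^i}(\theta),\varphi(i))$, then
$$w_i(\theta)\ge\rho,\qquad H_D(\theta)-H_{D^i}(\theta)\ge\rho-\ln(1+\rho).$$

**Proof.** Put $\sigma_t=(1-t)\sigma_D(\theta)+t\sigma_{D^i}(\theta)$ and $f(t)=\tau\mu(\sigma_t)+\Psi(\sigma_t)$. Let $s$ be the largest number with $sr_i\in O(\sigma_1,\varphi(i))$, so that $0<s<1/(1+\rho)$. Let $u$ be an outer normal to this set at $sr_i$, and put $h_t=h(\sigma_t,\varphi(i),u)$. Then $h_1=s\,u^Tr_i>0$ and $h_0\ge u^Tr_i$. Hence $x\doteq h_0/h_1\ge1/s$.

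The shape $\sigma_t$ covers $r_k$ for $k\ne i$, and also covers $(1-t(1-s))r_i$. Therefore
$$f(t)\ge f(1),\qquad f(t)\ge f(0)-t(1-s)w_i .$$
By (5), $f(t)+\ln h_t$ is convex. Its increment over $[0,1]$ lies between its one-sided derivatives at the two ends. Since $h_t$ is affine in $t$, we obtain
$$-(1-s)w_i+\frac1x-1\ \le\ f(1)-f(0)-\ln x\ \le\ 1-x .$$
The outer terms give $(1-s)w_i\ge x+1/x-2\ge(1-s)^2/s$. Thus $w_i\ge1/s-1\ge\rho$. The last inequality gives $f(0)-f(1)\ge x-1-\ln x\ge\rho-\ln(1+\rho)$. □

The same multiplier controls the change in the distribution of the center. The proof adapts the cross-ratio isoperimetric inequality of (Lovász, 1999). It uses the following localization theorem (Kannan *et al.*, 1995, Theorem 2.7).

*Let $f_1,\dots,f_4\ge0$ be continuous on a Euclidean space. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ on every segment, for every exponential weight $e^{ct}$ along it. Then the inequality holds for every compactly supported log-concave weight on the space.*

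**Lemma 4.** If $\Theta=V(D)=V(D^i)$, then $1-Z_D/Z_{D^i}\le2E_D\,w_i$.

**Proof.** Let $U(\theta,r')$ be $J(r(\theta))$ with the $i$-th residual replaced by $r'$. It is jointly convex, and even in $r'$. Put
$$Z(s)=\int_\Theta e^{-U(\theta,sr_i(\theta))}d\theta,$$
so that $Z(1)=Z_D$ and $Z(0)=Z_{D^i}$. We first prove that, for $0<s<1$ and $\kappa=(1-s)/(2s)$,
$$\kappa\,Z(1)\,[Z(0)-Z(s)]\le[Z(s)-Z(1)]\,Z(0). \tag{10}$$

Give the open convex set $\Omega=\{(\theta,z):z>U(\theta,0)\}$ the weight $e^{-z}$, and consider its subsets
$$S_1=\{z\ge U(\theta,r_i(\theta))\},\qquad S_2=\{z\le U(\theta,sr_i(\theta))\}.$$
They are closed in $\Omega$. By convexity of $U$ they are disjoint, and $S_1$ is convex. Let $S_3$ be the rest of $\Omega$. Then (10) states that
$$\kappa\,m(S_1)\,m(S_2)\le m(S_3)\,m(\Omega), \tag{11}$$
where $m$ is the weighted measure.

We check (11) on a compact segment in $\Omega$, parametrized by $t$ and weighted by $e^{ct}$. We may assume that $S_1$ meets it in $[t_1,t_2]$, with $t_1<t_2$. Suppose that $S_2$ has positive measure to the right of $t_2$. Let $t_3$ be its first point there, and $t_4$ the end of the segment. Put $l_j=t_{j+1}-t_j>0$ and
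$$\chi=\frac{l_2(l_1+l_2+l_3)}{l_1l_3},\qquad s^*=\frac1{1+2\chi},\qquad \lambda_1=\frac{s^*l_2}{l_1},\qquad\lambda_2=\frac{s^*(l_1+l_2)}{l_1}.$$
A direct computation gives $\lambda_1(l_1+l_2+l_3)+\lambda_2(l_2+l_3)=l_3$. Hence $\lambda_4\doteq1-\lambda_1-\lambda_2>0$ and $t_3=\lambda_1t_1+\lambda_2t_2+\lambda_4t_4$. Since $r_i$ is affine,
$$s^*r_i(t_3)=\lambda_1\,(-r_i(t_1))+\lambda_2\,r_i(t_2)+\lambda_4\cdot0 .$$
Convexity and evenness of $U$ now give $U(\theta(t_3),s^*r_i(t_3))<z(t_3)$. As $t_3\in S_2$, it follows that $s^*<s$, that is, $\chi>\kappa$.

Let $\psi(l)=\sinh(cl/2)/(cl/2)$, with $\psi\equiv1$ if $c=0$. On $l\geq 0$ this function is nondecreasing and log-convex, with $\psi(0)=1$. Hence $\psi(l_1)\psi(l_3)\le\psi(l_1+l_3)$, and
$$\frac{m[t_2,t_3]\;m[t_1,t_4]}{m[t_1,t_2]\;m[t_3,t_4]}=\chi\,\frac{\psi(l_2)\,\psi(l_1+l_2+l_3)}{\psi(l_1)\,\psi(l_3)}\ge\kappa .$$
The interval $(t_2,t_3)$ lies in $S_3$. Adding the corresponding inequality on the left of $t_1$ proves (11) on the segment.

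Now fix a convex body $\Omega'\subset\Omega$. Apply the localization theorem to nonnegative continuous functions $f_1\le\kappa\mathbf 1_{S_1\cap\Omega'}$ and $f_2\le\mathbf 1_{S_2\cap\Omega'}$, with $f_3=1-f_1/\kappa-f_2$ and $f_4=1$. Its hypothesis follows by intersecting each segment with $\Omega'$. Use the weight $e^{-z}\mathbf 1_{\Omega'}$. Let $f_1,f_2$ increase to their upper bounds on the interiors of these sets, whose boundaries are null. Then let $\Omega'$ exhaust $\Omega$. This proves (10).

Finally, convexity in $s$ gives
$$\frac{Z(s)-Z(1)}{1-s}\le\int_\Theta w_i(\theta)\,e^{-U(\theta,sr_i(\theta))}d\theta .$$
The integrand is dominated by $w_ie^{-H_{D^i}}$, which is integrable by (8) and (9). Divide (10) by $1-s$ and let $s\to1$. □

The parameter $\tau$ will be chosen from $\mu^*(D)$, so we also need the stability of this number.

**Lemma 5.** $\sum_i\,[\mu^*(D)-\mu^*(D^i)]\le(n+1)\,\mu^*(D)$.

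**Proof.** Let $r^*$ be the residual of an optimal center. By optimality, the norm $F$ has a subgradient $z=(z_k)$ at $r^*$ with $\sum_k\Phi(\varphi(k))z_k=0$. Thus $z^Tr\le F(r)$ for all $r$, and the numbers $a_k=z_k^Tr_k^*$ add up to $\mu^*(D)$. They are nonnegative, because setting $r_k^*=0$ does not increase $F$.

The vector $(1,\dots,1)$ lies in the cone $\{\lambda\ge0:\sum_k\lambda_k\Phi(\varphi(k))z_k=0\}$. It is therefore a sum of vectors on extreme rays, each with at most $n+1$ nonzero entries. Let $\lambda^i$ be the sum of those terms whose $i$-th entry vanishes. Then $0\le\lambda_k^i\le1$, $\lambda_i^i=0$, and $\sum_i(1-\lambda^i_k)\le n+1$. For every $\theta$,
$$\sum_k\lambda_k^ia_k=\sum_k\lambda^i_kz_k^Tr_k(\theta)\le F\big(\lambda^i_1r_1(\theta),\dots,\lambda^i_Nr_N(\theta)\big).$$
The minimum of the right side over $\theta$ is at most $\mu^*(D^i)$. Hence $\mu^*(D)-\mu^*(D^i)\le\sum_k(1-\lambda_k^i)a_k$. Sum over $i$. □

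### 3.3 The identification procedure and its reliability

Fix $0<\eta\le1$, and put $\rho=2\eta/5$. Given $D$, proceed as follows.

1. If $\mu^*(D)=0$, return $\sigma=0$ and the unique $\theta\in V(D)$ that fits the data exactly.
2. Otherwise, draw $\omega$ uniformly from $[0,1]$. Let $\tau$ be the number of the form $2^{j+\omega}$, $j\in\mathbb Z$, with $2d/\rho\le\tau\mu^*(D)<4d/\rho$.
3. Draw $\theta$ from $\pi_D$ on $\Theta=V(D)$, repeatedly, until $\mu(\sigma_D(\theta))\le(1+\rho)\mu^*(D)$.
4. Return $\mathcal M(D)=(\theta,(1+\rho)\sigma_D(\theta))$.

The variable $\mu(\sigma_D(\theta))-\mu^*(D)$ is nonnegative. By Lemma 2 its mean is at most $d/\tau\le\rho\mu^*(D)/2$. Each draw in step 3 is therefore accepted with probability at least $1/2$.

**Theorem 1.** The model $\mathcal M(D)$ is consistent with $D$ and has size at most $(1+\eta)\mu^*(D)$. For every data set $D$,
$$\sum_i\mathrm{Prob}\{\mathcal M(D^i)\text{ is inconsistent with observation }i\}\le K\doteq\frac{102\,d}{\eta^2}. \tag{12}$$
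Consequently, for every i.i.d. DGM, $E\,R(\mathcal M(D_N))\ge1-K/(N+1)$.

**Proof.** Consistency is clear, and the size bound follows from $(1+\rho)^2\le1+\eta$.

At most $n$ indices satisfy $V(D^i)\ne V(D)$, since each contributes a column outside the span of the other observations. If $\mu^*(D)=0$, only these indices can give an error.

Assume $\mu^*(D)>0$, and use the same $\omega$ for $D$ and for all $D^i$. With $x_i=\mu^*(D^i)/\mu^*(D)$, the probability that $D^i$ does not lead to the same $\tau$ as $D$ is at most
$$\min\{1,\log_2(1/x_i)\}\le2(1-x_i).$$
By Lemma 5, the expected number of indices for which the span or $\tau$ changes is at most $n+2(n+1)\le3d$.

Fix $\omega$ and any other index $i$. Let $B_i$ be the set of $\theta$ satisfying the hypothesis of Lemma 3. Step 3 conditions on an event of probability at least $1/2$, so the error probability is at most $2\pi_{D^i}(B_i)$. Since $H_{D^i}\le H_D$, Lemmas 3 and 4 give
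$$\pi_{D^i}(B_i)\le\pi_D(B_i)+1-Z_D/Z_{D^i}\le(1/\rho+2)\,E_Dw_i .$$
By (9) and Lemma 2,
$$\sum_iE_Dw_i\le\tau\mu^*(D)+d\le11d/\eta .$$
These indices contribute at most $2\,(4.5/\eta)(11d/\eta)=99d/\eta^2$, which proves (12). The last statement follows by applying (12) to $N+1$ exchangeable observations. □

High confidence costs only an additive term. The martingale argument below is that of (Aden-Ali *et al.*, 2023), followed by a validation step.

**Theorem 2.** Let $0<\epsilon,\delta<1$, $M=\lceil(16K+32\ln(3/\delta))/\epsilon\rceil$ and $N=3M$. There is a randomized procedure which always returns a model of size at most $(1+\eta)\mu^*(D_N)$. For every i.i.d. DGM, this model has reliability at least $1-\epsilon$ with probability at least $1-\delta$.

**Proof.** Build $l=\lceil\log_2(3/\delta)\rceil$ candidates $\mathcal M(D_{t-1})$ independently, each with $t$ uniform in $\{M+1,\dots,2M\}$. Return one with the fewest errors on the last $M$ observations. The size bound holds because $\mu^*(D_{t-1})\le\mu^*(D_N)$.

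Let $X_t\in[0,1]$ be the probability, given the data, that $\mathcal M(D_{t-1})$ fails on observation $t$. Put $Y_t=E[X_t\mid D_{t-1}]$. All sums below run over $M<t\le2M$.

Condition on the unordered sample $D_t$ and on all later observations. This determines $X_{t+1},X_{t+2},\dots$, and by (12) the conditional mean of $X_t$ is at most $K/t$. Using $e^x\le1+(e-1)x$ on $[0,1]$, successively for $t=M+1,\dots,2M$, we get
$$E\exp\Big(\sum X_t\Big)\le e^{(e-1)K\ln2}\le e^{1.2K}.$$
In the forward direction, $E[e^{-X_t}\mid D_{t-1}]\le e^{-0.6Y_t}$, so $E\exp\sum(0.6Y_t-X_t)\le1$. The Cauchy–Schwarz inequality gives $E\exp(0.3\sum Y_t)\le e^{0.6K}$. With probability at least $1-\delta/3$, therefore,
$$\sum Y_t\le2K+4\ln(3/\delta)\le M\epsilon/8 .$$

For such data, each candidate has $1-R\le\epsilon/4$ with probability at least $1/2$. Some candidate has this property, except with probability $\delta/3$.

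By the Chernoff bounds, a candidate with $1-R\le\epsilon/4$ makes fewer than $M\epsilon/2$ validation errors, and one with $1-R>\epsilon$ makes more. Each statement fails with probability at most $e^{-M\epsilon/12}$. Since $le^{-M\epsilon/12}\le\delta/3$, the theorem follows. □

## 4. ARX STRUCTURES WITH A ZONOIDAL PARAMETER SET

### 4.1 Sufficient and necessary number of observations

**Corollary 1.** (Reliability of zonoidal ARX). For the structure (1), any number of outputs and any size $\mu$, the number of i.i.d. observations in (2) suffices to obtain reliability $1-\epsilon$ with confidence $1-\delta$. The size of the model is at most $1+\eta$ times that of every zonoidal model consistent with the data. The same holds for the multi-step structure of Section 2.1, for any horizon.

**Proof.** Apply Theorem 2 with $d=2n+1$. □

The result can be stored compactly. By (Reis and Rothvoss, 2026, Theorem 2), every zonotope in $\mathbb R^n$ is approximated within factors $1\pm\eta$ by one with $O(n/\eta^2)$ generators. Hence the identified $\Delta$ may be replaced by such a zonotope $\Delta'$, with $\Delta\subset\Delta'\subset(1+\eta)\Delta$. This preserves the certificate, and multiplies the size (3) by at most $1+\eta$.

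For the converse, let $p=1$. Let the size be the mean half-amplitude of $\mathcal I(\xi)$, with $\xi$ standard Gaussian. We allow a procedure to return any model (1) with a compact convex $\Delta$.

A procedure is *valid* for a family of parameter sets if it has the following property. Whenever an i.i.d. DGM is almost surely consistent with a model $\mathcal M^*$ from the family, the procedure returns, with probability at least $1-\delta$, a model of reliability at least $1-\epsilon$ and size at most $(1+\eta)\mu(\mathcal M^*)$. The procedure of Corollary 1 is valid for zonoids.

**Theorem 3.** There are absolute constants $c,n_0>0$ such that the following hold for $n\ge n_0$, $0<\eta\le1$, $\epsilon\le1/11$ and $\delta\le1/4$.

(a) Every procedure valid for ellipsoids, and hence every procedure valid for zonoids, needs
$$N\ge c\,\frac{n\min\{n,\eta^{-2}\}+\ln(1/\delta)}{\epsilon}.$$

(b) Every procedure valid for symmetric polytopes needs $N\ge c\,e^{n/17}/\epsilon$.

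**Proof.** We use the rare-observation device of (Ehrenfeucht *et al.*, 1989). Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors, with $m\ge100$. Call them *good* if the family contains a model $\mathcal M^*$ such that $(1+\eta)\mu(\mathcal M^*)<1$ and $[-1,1]\subset\mathcal I^*(\xi_j)$ for all $j$ in a set $T$ with $|T|\ge0.9m$. Otherwise put $T=\emptyset$.

*Claim: if the vectors are good with probability at least $0.85$, then $N>m/(11000\epsilon)$.*

Let the DGM produce $(\varphi,y)=(0,0)$ with probability $1-11\epsilon$. Otherwise it picks $j$ uniformly and sets $\varphi=\xi_j$. The output is then a random sign if $j\in T$, and $0$ if $j\notin T$. Suppose $N\le m/(11000\epsilon)$. With probability at least $0.9$, at most $m/100$ indices are drawn.

In that event, condition on the indices, the signs, the vectors drawn, and the internal randomness of the procedure. At most $2^{m/100}$ returned models are then possible, and this list is independent of the undrawn vectors.

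The half-amplitude of a model is a convex function of $\xi$. The median of a convex function of a Gaussian vector does not exceed its mean (Kwapień, 1994). A model of size less than $1$ therefore has half-amplitude at least $1$ with probability at most $1/2$.

Apply Hoeffding's inequality and a union bound. Except with probability $2^{m/100}e^{-0.08m}<0.01$, every listed model of size less than $1$ contains $[-1,1]$ at no more than $0.7m$ undrawn vectors. If the vectors are good, such a model misses a sign at $0.19m$ or more indices of $T$. Its error probability is then at least $11\epsilon\cdot0.19/2>\epsilon$.

Thus the probability that the vectors are good and the procedure succeeds is at most $0.11$. Validity requires at least $0.85\cdot0.75$. This proves the claim.

For (a), let $\zeta=\max\{\eta,n^{-1/2}\}$, $m=\lfloor n/(400\zeta)^2\rfloor$, $t=1/(4\sqrt{mn})$, and
$$Q=I+t\sum_j(\xi_j\xi_j^T-I).$$
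If $m\le16n$, then $Q\succeq0$. Otherwise, the smallest singular value of $[\xi_1\cdots\xi_m]$ is at least $\sqrt m-2\sqrt n$ with probability at least $1-e^{-n/2}$ (Davidson and Szarek, 2001), and again $Q\succeq0$. The trace of $Q$ has mean $n$ and variance $1/8$. Hence $\mathrm{Tr}\,Q\le n+4$ with probability at least $0.99$.

For each $j$,
$$\xi_j^TQ\xi_j=\|\xi_j\|^2\big[1+t(\|\xi_j\|^2+W_j-m)\big],$$
where $W_j$ is chi-square with $m-1$ degrees of freedom. Let $T$ be the set of $j$ with $\|\xi_j\|^2\ge n-20\sqrt n$ and $W_j\ge m-1-20\sqrt m$. By Chebyshev's inequality, each $j$ is in $T$ with probability at least $0.99$. By Markov's inequality, $|T|\ge0.9m$ with probability at least $0.9$.

Since $20\sqrt m\le n/20$, for $j\in T$ and large $n$ the bracket is at least $1+tn/2\ge1+50\zeta$. Therefore
$$\frac{\xi_j^TQ\xi_j}{\mathrm{Tr}\,Q}\ge\Big(1-\frac{21}{\sqrt n}\Big)(1+50\zeta)\ge1+4\eta .$$
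Take $\theta=0$, $\gamma=0$, and the ellipsoid with $h_\Delta(\xi)=(\xi^TP\xi)^{1/2}$, where $P=Q/((1+4\eta)\mathrm{Tr}\,Q)$. Its half-amplitude is at least $1$ on $T$. Its size is at most $\sqrt{\mathrm{Tr}\,P}<1/(1+\eta)$. The claim gives the first term in (a).

For the second term, fix a nonzero regressor. If $y\equiv0$, a valid procedure predicts $\{0\}$ with probability at least $3/4$. If instead $y=1$ with probability $2\epsilon$, and $y=0$ otherwise, this prediction is a failure. Hence $\delta\ge\frac34(1-2\epsilon)^N$, which gives $N\ge c\ln(1/\delta)/\epsilon$.

For (b), take $m=\lfloor e^{n/17}\rfloor$, $T=\{j:\|\xi_j\|^2\ge n/2\}$, and $\Delta=\mathrm{conv}\{\pm\xi_j/\|\xi_j\|^2:j\in T\}$. As before, $|T|\ge0.9m$ with probability at least $0.9$. The half-amplitude is at least $1$ on $T$. For large $n$ the size is at most $\sqrt{2\ln(2m)}\,\sqrt{2/n}<1/2$. Apply the claim. □

### 4.2 Systems with memory

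For the zonoidal structure (1), independence can be dropped if prior bounds are available. Let a convex body $\Theta\subset\mathbb R^n$ and a budget $\bar\mu>0$ be given. Let $\sigma_\Theta$ be a shape whose zonoid contains $\Theta-\Theta$. Put $\tau=2d/(\rho\bar\mu)$, with $d=2n+1$.

To predict $y(k)$, draw $\theta$ from $\pi_{D_{k-1}}$ on $\Theta$ until $\mu(\sigma_{D_{k-1}}(\theta))\le(1+\rho)\bar\mu$. Then enlarge the shape by the factor $1+\rho$. Every model used has size at most $(1+\eta)\bar\mu$.

**Theorem 4.** Consider any data sequence, of any length, that is consistent with a zonoidal model of size at most $\bar\mu$ and center in $\Theta$. The expected total number of prediction errors, over the random draws, is at most
$$K'\doteq\frac{40}{\eta^2}\left[\frac{10d}{\eta}+n\ln\Big(1+\frac{\mu(\sigma_\Theta)}{\bar\mu}\Big)\right].$$

**Proof.** Apply Lemma 2 to the smallest consistent model with center in $\Theta$. As in Section 3.3, each draw is accepted with probability at least $1/2$.

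Let $p_k$ be the error probability at time $k$ for an unconditioned draw. Since $1-(1+\rho)e^{-\rho}\ge\eta^2/20$, Lemma 3 gives
$$Z_{D_k}/Z_{D_{k-1}}\le1-\eta^2p_k/20 .$$
The expected number of errors is thus at most $2\sum p_k\le(40/\eta^2)\ln(Z_{D_0}/Z_{D_N})$.

With no data, (7) has a constant value $H_0$, attained at a shape $\sigma_0$. So $Z_{D_0}=e^{-H_0}\mathrm{vol}\,\Theta$. Let $(\theta^*,\sigma^*)$ be the model in the statement, and put $\lambda=\bar\mu/(\bar\mu+\mu(\sigma_\Theta))$. For $\theta\in\theta^*+\lambda(\Theta-\theta^*)$, the shape $\sigma_0+\sigma^*+\lambda\sigma_\Theta$ covers $r(\theta)$. By Lemma 1, $H_{D_N}(\theta)\le H_0+2\tau\bar\mu$ on this set. Hence $Z_{D_N}\ge\lambda^ne^{-2\tau\bar\mu}Z_{D_0}$, and $2\tau\bar\mu=10d/\eta$. □

In particular, suppose that the DGM is stationary and that its realizations satisfy this consistency hypothesis. Build the model from the last $t$ observations, with $t$ uniform in $\{0,\dots,N-1\}$. By stationarity, the next output is missed with probability at most $K'/N$. No mixing condition is involved.

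## 5. DISCUSSION AND FUTURE DIRECTIONS

For large $n\ge\eta^{-2}$, our results determine up to a constant how many observations are needed to compete with the best zonoidal model. In this range, the whole infinite-dimensional family costs no more data than ellipsoids alone. The order and the generator directions of a zonotope therefore need not be fixed beforehand in order to obtain a certificate. Theorem 3(b) shows that this freedom does not extend to general convex sets.

The main open issue is computational. Problem (7) is convex and $\pi_D$ is log-concave, but (7) is infinite-dimensional and we have no efficient method to evaluate $\Psi$. The numerical constants are also large, and have not been optimized.

Three statistical questions remain. The upper and lower bounds for zonoids do not match when $\eta$ is much smaller than $n^{-1/2}$. We do not know whether the factor $\eta^{-3}$ in Theorem 4 is necessary. Finally, the volume of $\Delta$ is not a convex size, and its sample complexity requires a different argument.

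## REFERENCES

Aden-Ali, I., Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. In: *IEEE Symposium on Foundations of Computer Science*.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *J. Machine Learning Research* **18**(19), 1–53.

Batson, J., D.A. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Computing* **41**, 1704–1721.

Calafiore, G. and M.C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* **102**, 25–46.

Calafiore, G., M.C. Campi and L. El Ghaoui (2002). Identification of reliable predictor models for unknown systems: a data-consistency approach based on learning theory. In: *15th IFAC World Congress*. Barcelona, Spain.

Campi, M.C., G. Calafiore and S. Garatti (2009). Interval predictor models: identification and reliability. *Automatica* **45**, 382–392.

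Campi, M.C. and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization* **19**, 1211–1230.

Campi, M.C. and S. Garatti (2018). Wait-and-judge scenario optimization. *Mathematical Programming* **167**, 155–189.

Davidson, K.R. and S.J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland. Amsterdam.

Ehrenfeucht, A., D. Haussler, M. Kearns and L. Valiant (1989). A general lower bound on the number of examples needed for learning. *Information and Computation* **82**, 247–261.

Kalai, A.T. and S. Vempala (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research* **31**, 253–266.

Kannan, R., L. Lovász and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry* **13**, 541–559.

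Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In: *Probability in Banach Spaces, 9*. Birkhäuser. Boston, MA.

Lovász, L. (1999). Hit-and-run mixes fast. *Mathematical Programming* **86**, 443–461.

Lützow, L., M.J. Kochenderfer and M. Althoff (2026). Data-driven identification of uncertainty sets with conformance guarantees. arXiv:2611.31127.

Reis, V. and T. Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Saunderson, J. (2025). Sparsification of sums with respect to convex cones. arXiv:2512.21812.

Schapire, R.E., Y. Freund, P. Bartlett and W.S. Lee (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* **26**, 1651–1686.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed. Cambridge University Press. Cambridge.

Vapnik, V. and O. Chapelle (2000). Bounds on error expectation for support vector machines. *Neural Computation* **12**, 2013–2036.
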